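\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bI}{\mathbf{I}}

\title{\bf Near-optimal transmission counts for distributed stochastic
optimization over random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to factors polylogarithmic in the number of nodes $N$, how
many transmissions are needed to minimize a sum of smooth strongly convex
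costs from noisy gradients over any given i.i.d.\ random network that is
connected on average. Give each link a length equal to the reciprocal of the
probability that it is available. Let $M$ be the length of a minimum spanning
tree, let $\bar r(n)$ be the average distance from a node to its $n$-th
nearest node, and let $\Gamma=\max_{n\le N/2}\sqrt{N/n}\,\bar r(n)$. For
condition number $\kappa$ and small mean square error $\epsilon$, the answer
is $(M+\Gamma\sqrt\kappa)\log(1/\epsilon)$. The upper bound is attained by a
multilevel accelerated method that sends one vector per packet and uses
$O(1/\epsilon)$ gradient samples. The lower bound holds, in high dimension,
for all randomized algorithms with packets of any size. On a planar grid the
result replaces the $N\sqrt\kappa$ transmissions of accelerated descent over
a spanning tree by $N+\sqrt{N\kappa}$, which is what even a complete network
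requires.
\end{abstract}

\section{Introduction}

In a network of battery powered devices, links are unreliable and every
transmission consumes energy. Motivated by such systems, Jakovetic, Bajovic,
Sahu and Kar~\cite{JBSK} studied a distributed stochastic gradient method
over independent identically distributed (i.i.d.) random graphs. They proved
that its mean square error (MSE) after $k$ rounds is $O(1/k)$, even if the
weight given to neighbors decays like $k^{-1/2}$. This suggests that much of
the communication is unnecessary. In~\cite{SJBK} the same authors let the
nodes transmit less and less often, and obtained an MSE of order
$Q^{-4/3+\zeta}$ after $Q$ transmissions, for any $\zeta>0$.

This paper asks for the limit of that line of work. For the costs and networks
of~\cite{JBSK}, what is the least number of transmissions with which
\emph{any} algorithm reaches a prescribed MSE, and which property of the
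network determines it?

Our main contribution is an answer for every such network. Let $\kappa$ be
the condition number of the local costs. Up to powers of $\log N$, a small MSE
$\epsilon$ requires and can be achieved with
\begin{equation}\label{eq:answer}
\bigl(M+\Gamma\sqrt\kappa\,\bigr)\log(1/\epsilon)
\end{equation}
transmissions. Here $M$ is the cost of reaching all nodes once, and $\Gamma$,
defined in~\eqref{eq:Gamma}, measures how fast balls in the network grow.
Neither the algebraic connectivity nor the correlations between links enter.
With equally reliable links, $\Gamma$ has its smallest possible order as soon
as balls grow quadratically. A planar sensor field is therefore as economical
as a complete network, up to logarithms. Its average node transmits about
$1+\sqrt{\kappa/N}$ times per halving of the error.

We now compare with three threads of earlier work. The first counts
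\emph{rounds}. Optimal methods are known for fixed~\cite{Scaman} and
time-varying~\cite{Kovalev} networks in terms of the spectral gap, and recent
papers give nearly optimal stochastic versions for fixed
networks~\cite{Kluger,SunYuan}. Reference~\cite{Tyurin} characterizes the
running time of nonconvex problems under bandwidth limits by minimum cuts.
The methods of~\cite{Scaman,Kovalev,Kluger,SunYuan} involve every node in
every iteration. On a planar grid, one halving of the error takes order
$N^{3/2}\sqrt\kappa$ transmissions with accelerated gossip, and
$N\sqrt\kappa$ with accelerated descent over a spanning tree~\cite{Scaman}.

The second thread counts \emph{link uses}. For averaging, a number nearly
linear in $N$ suffices on geometric graphs~\cite{Benezit}. For optimization,
the asynchronous accelerated methods of~\cite{Even,DADAO} have bounds of order
at least $N\sqrt\kappa$. Token methods~\cite{Walkman,Hendrikx} move an iterate
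along a random walk, and their bounds depend on how fast the walk mixes.

The third thread treats \emph{finite sums}. There, about $N+\sqrt{N\kappa}$
gradients per halving are sufficient~\cite{Katyusha}, and this is essentially
optimal~\cite{WS}. If every node is one hop from a server, this is also a
transmission count. In a general network a sampled node can be far away, and
many nodes are reached more cheaply together than one by one. On the planar
grid, tuning the batch size in the bound of~\cite{Katyusha} and routing each
batch along a tree gives $N^{2/3}\sqrt\kappa$ for large $\kappa$. To reach
$\sqrt{N\kappa}$ we use all batch sizes at once. A batch of $4^\ell$ nodes is
consulted once every $2^\ell$ steps, for every $\ell$.

Several ingredients are borrowed. Nested reference points appear in nonconvex
variance reduction~\cite{SNVRG}. Pulling the iterate toward a reference point
is the idea of~\cite{Katyusha}, and a proximal term held fixed over an inner
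loop is used in gradient sliding~\cite{Lan}. Our trees are built by the greedy
rule of~\cite{ImaseWaxman}, and we use ball growing~\cite{Awerbuch}. The lower
bound splits Nesterov's chain function~\cite{Nesterov} among nodes, as
in~\cite{ArjevaniShamir,Scaman}, and hides it by random directions and flat
regions, as in~\cite{WS}. To our knowledge, the multilevel accelerated method,
the parameter $\Gamma$, and the characterization~\eqref{eq:answer} are new.

\textbf{Paper organization}. Section~2 gives the model and the method.
Section~3 states and proves the upper and lower bounds. Section~4 works out
examples, and Section~5 concludes.

\textbf{Notation}. Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm,
and $\bI$ is the identity matrix. We write $\log$ for the binary logarithm and
$H_N=\sum_{j=1}^N1/j$. The letters $c,C$ denote positive universal constants,
and the constants in $O(\cdot)$ in Section~3 are also universal.

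\section{Model and algorithm}

\subsection{Optimization and network models}

A set $V$ of $N\ge2$ nodes seeks the minimizer $\bx^\star$ of
\[
f(\bx)=\frac1N\sum_{i\in V}f_i(\bx),\qquad \bx\in\mathbb R^m,
\]
where only node $i$ has access to $f_i$.

\begin{assumption}\label{ass:f}
Each $f_i$ is twice continuously differentiable, with
$\mu\bI\preceq\nabla^2f_i\preceq L\bI$ everywhere. Moreover, $\mu>0$,
$\kappa=L/\mu\ge4$, and $\|\bx^\star\|\le R$.
\end{assumption}

No relation between the different $f_i$ is assumed. In round $k=0,1,\dots$,
the available links form an undirected graph $\mathcal G(k)$ on $V$. Let $p_e$
be the probability that link $e$ is available, and let
$\overline{\mathcal G}$ consist of the links with $p_e>0$.

\begin{assumption}\label{ass:net}
The graphs $\mathcal G(k)$ are i.i.d., and $\overline{\mathcal G}$ is
connected.
\end{assumption}

Links may be arbitrarily correlated within a round. In each round a node may
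call its gradient oracle once, and may then send one packet on any of its
links. It decides without knowing $\mathcal G(k)$. Each packet sent is one
\emph{transmission}. The packet is \emph{delivered} if its link is available,
and the sender learns whether it was. The nodes know the problem parameters
and the law of the network, and they may share random bits. Every node
eventually outputs an estimate. The \emph{duration} is the number of rounds
until all have done so.

Give link $e$ the \emph{length} $1/p_e$, which is the expected number of
transmissions needed to deliver a packet over it. Let $d(i,j)$ be the
shortest path distance in $\overline{\mathcal G}$, and let $M$ be the length
of a minimum spanning tree. Let $r_i(n)$ be the $n$-th smallest of the $N-1$
distances $d(i,j)$, $j\ne i$. Define
\begin{equation}\label{eq:Gamma}
\bar r(n)=\frac1N\sum_{i\in V}r_i(n),\qquad
\Gamma=\max_{1\le n\le N/2}\sqrt{\frac Nn}\;\bar r(n).
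\end{equation}

\subsection{Gradient noise model and the algorithm}

\begin{assumption}\label{ass:noise}
A call by node $i$ at $\bx$ returns $\nabla f_i(\bx)+\bv$. The noise $\bv$ is
drawn afresh from a law that depends only on $i$ and $\bx$, and
\[
\E\,\bv=0,\qquad \E\|\bv\|^2\le\sigma^2+\gamma^2\|\bx-\bx^\star\|^2 .
\]
\end{assumption}

The growth bound $c_v\|\bx\|^2+c_v'$ of~\cite{JBSK} implies this one with
$\gamma^2=2c_v$ and $\sigma^2=c_v'+2c_vR^2$.

The method has levels $\ell=0,\dots,h$ and parameters
\[
h=\Bigl\lceil\tfrac12\log\min\{N,\kappa\}\Bigr\rceil,\qquad
\tau=\frac1{10\sqrt\kappa},\qquad a=\frac\tau\mu .
\]
Let $T$ be the least multiple of $2^h$ that is at least $100h\sqrt\kappa$.
Then $1\le h\le\log N$ and $T\le102h\sqrt\kappa$. The sampling probabilities
and the weights are
\[
q_\ell=4^\ell/N\quad(0\le\ell<h),\quad q_h=1;\qquad\quad
\omega_\ell=2^{-\ell}\quad(1\le\ell<h),\quad \omega_h=2^{1-h}.
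\]
They satisfy $q_\ell\le1$, $\sum_{\ell=1}^h\omega_\ell=1$ and
$\sum_{\ell=1}^h2^\ell\omega_\ell=h+1$.

An \emph{epoch} takes a point $\bx_0$ and a number $\Delta>0$, which will bound
the expected value of $f(\bx_0)-f(\bx^\star)$. It sets $\bx_s=\bz_s=\bx_0$ for
$s\le0$, and
\begin{equation}\label{eq:batch}
\varsigma^2=\sigma^2+\frac{6\gamma^2\Delta}\mu,\qquad
b_\ell=1+\Bigl\lfloor
\frac{8(h+1)2^\ell a^2T\mu\varsigma^2}{q_\ell N\Delta}\Bigr\rfloor .
\end{equation}
For $t=0,\dots,T-1$ it performs the following step.

\begin{enumerate}
\item \emph{Anchors.} For $1\le\ell\le h$, let $\tilde\bx_t^\ell$ and
$\tilde\bz_t^\ell$ be the averages of $\bx_s$ and $\bz_s$ over the block
\begin{equation}\label{eq:block}
2^\ell\bigl(\lfloor t/2^\ell\rfloor-1\bigr)<s\le2^\ell\lfloor t/2^\ell\rfloor .
\end{equation}
These anchors change only when $2^\ell$ divides $t$. Put
\[
\bar\bx_t=\sum_{\ell=1}^h\omega_\ell\tilde\bx_t^\ell,\qquad
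\bar\bz_t=\sum_{\ell=1}^h\omega_\ell\tilde\bz_t^\ell,\qquad
\tilde\bx_t^0=\by_t=(1-\tau)\bar\bx_t+\tau\bar\bz_t .
\]

\item \emph{Refreshes.} For each $\ell\in\{0,\dots,h\}$ such that $2^\ell$
divides $t$, draw a new set $X$ that contains each node independently with
probability $q_\ell$. Compute
\begin{equation}\label{eq:refresh}
\bg_t^\ell=\frac1{q_\ell N}\sum_{i\in X}
\Bigl(\widehat\nabla f_i(\tilde\bx_t^\ell)
-\widehat\nabla f_i(\tilde\bx_t^{\ell+1})\Bigr)\quad(\ell<h),
\qquad
\bg_t^h=\frac1N\sum_{i\in V}\widehat\nabla f_i(\tilde\bx_t^h),
\end{equation}
where each $\widehat\nabla f_i$ is an average of $b_\ell$ oracle answers. For
the other levels keep $\bg_t^\ell=\bg_{t-1}^\ell$.

\item \emph{Update.} With $\bg_t=\sum_{\ell=0}^h\bg_t^\ell$, set
\begin{equation}\label{eq:update}
\bz_{t+1}=\bar\bz_t-a\,\bg_t,\qquad
\bx_{t+1}=(1-\tau)\bar\bx_t+\tau\bz_{t+1}.
\end{equation}
\end{enumerate}

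The epoch returns $\frac1T\sum_{t=1}^T\bx_t$. The first epoch starts from
$\bx_0=0$ with $\Delta=LR^2/2$. Each later epoch starts from the previous
output, with $\Delta$ halved.

\subsection{Implementation over the network}

The iterates are kept at a root $o$ that minimizes $\sum_jd(o,j)$. Only the
refreshes need communication. At level $h$ we use a minimum spanning tree. At
a lower level, list $X$ in random order. Join its first member to $o$ by a
shortest path, and join each later member to the nearest earlier one. Then
take a spanning tree of the union of these paths. The sets and their orders
come from the shared random bits, so each node knows the trees that contain
it.

The tree is traversed depth first. The two points in~\eqref{eq:refresh} travel
down each link, and a partial sum travels back. Each packet holds one vector
in $\mathbb R^m$ and is repeated until it is delivered. A refresh thus costs,
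in expectation, at most three times the length of its tree. After the last
epoch the root sends the result to all nodes along the minimum spanning tree.

\section{Performance analysis}

\subsection{Statement of main results and auxiliary lemmas}

\begin{Theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:noise} hold, let $0<\epsilon\le R^2$,
and put $\Lambda=\lceil\log(\kappa R^2/\epsilon)\rceil$. After $\Lambda$
epochs, every node holds an estimate $\hat\bx$ with
$\E\|\hat\bx-\bx^\star\|^2\le\epsilon$. The expected number of transmissions
is at most
\begin{equation}\label{eq:upper}
C\bigl(M\log N+\Gamma\sqrt\kappa\,\log^2N\bigr)\Lambda ,
\end{equation}
and the expected total number of oracle calls is at most
\begin{equation}\label{eq:calls}
C\log^4N\left[\frac{\sigma^2}{\mu^2\epsilon}
+\Bigl(N+\sqrt{N\kappa}+\frac{\gamma^2}{\mu^2}\Bigr)\Lambda\right].
\end{equation}
The expected duration is at most the sum of \eqref{eq:upper}
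and~\eqref{eq:calls}.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Fix a network that satisfies Assumption~\ref{ass:net}, parameters $\mu,L,R$
with $\kappa\ge4$, an accuracy $0<\epsilon<R^2/(144N)^2$, and an integer
$K\ge1$. For all sufficiently large $m$, the following holds. Consider any
randomized algorithm with exact gradients and packets of unrestricted
content. Suppose that, for all costs satisfying Assumption~\ref{ass:f}, its
expected duration is at most $K$ and its MSE at some fixed node is at most
$\epsilon$. Then, for some such costs, its expected number of transmissions is
at least
\begin{equation}\label{eq:lower}
c\,\frac{M+\Gamma\sqrt\kappa}{\log^2N}\,\log\frac{R^2}{(144N)^2\epsilon}.
\end{equation}
\end{Theorem}

When $R^2/\epsilon\ge\kappa(144N)^4$, the bounds \eqref{eq:upper}
and~\eqref{eq:lower} differ by a factor $O(\log^4N)$ on every network. The
noise does not appear in~\eqref{eq:upper}. The expected duration grows like
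$1/\epsilon$, which is the order obtained in~\cite{JBSK}. The number $K$
affects only the dimension needed in Theorem~\ref{thm:lower}. Some such limit
is unavoidable, since a node with unlimited time could tabulate its cost and
send the table in one packet. Our duration bound does not depend on $m$, so
Theorem~\ref{thm:lower} applies to our method.

Two other ways of counting are also covered. If nodes can sense which links
are available before sending, then \eqref{eq:upper} and~\eqref{eq:lower} hold,
by the same proofs, with all link lengths equal to one. If one transmission
reaches all available neighbors, it can be imitated by one packet per link.
The lower bound then loses at most a factor equal to the maximal degree of
$\overline{\mathcal G}$.

\textbf{Proof strategy and auxiliary lemmas}. The parameter $\Gamma$ has two
geometric meanings. The first is that a random sample of $n$ nodes can be
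reached at cost $O(\Gamma\sqrt n)$.

\begin{Lemma}\label{lem:tree}
If $X$ contains each node independently with probability $q$, the tree of
Subsection~2.3 has expected length at most $8\Gamma\sqrt{qN}$. In particular,
$M\le8\Gamma\sqrt N$.
\end{Lemma}

Level $\ell<h$ therefore costs $O(\Gamma2^\ell)$ once every $2^\ell$ steps, or
$O(\Gamma)$ per step. Subsection~3.3 shows that these rare refreshes preserve
the accelerated rate.

The second meaning is that the network contains well separated large sets.
Call $S_1,\dots,S_J\subset V$ a \emph{$(J,r,s)$-family} if $J\ge2$, each
\emph{group} $S_j$ has at least $s\ge1$ nodes, and different groups are at
distance at least $r>0$.

\begin{Lemma}\label{lem:family}
There is a $(J,r,s)$-family with $Jr\sqrt{s/N}\ge c\,\Gamma/\log^2N$. There is
also a $(J,r,1)$-family with $Jr\ge M/H_N$.
\end{Lemma}

In Subsection~3.5 we give each term of a chain function to a random group.
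Finding the next term costs order $Jr$, and about $\sqrt{\kappa s/N}$ terms
must be found for each halving of the error.

\subsection{Network geometry}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $n_0=\lfloor N/2\rfloor$. The closed ball of radius $r_i(n_0)$ about $i$
contains more than half of the nodes. Any two such balls meet, so
\begin{equation}\label{eq:half}
d(i,j)\le r_i(n_0)+r_j(n_0).
\end{equation}
Since $\bar r(n_0)\le\Gamma$, the average of $d(o,j)$ over $j$ is at most
$2\Gamma$.

Let $i,j_1,\dots,j_n$ be uniformly random distinct nodes. Rank the nodes other
than $i$ by their distance from $i$, breaking ties in a fixed way, and let $Y$
be the least rank among $j_1,\dots,j_n$. Then $Y$ is independent of $i$, we
have $\E Y=N/(n+1)$, and the distance from $i$ to $\{j_1,\dots,j_n\}$ is
$r_i(Y)$. By~\eqref{eq:Gamma} and Jensen's inequality,
\[
\E\bigl[r_i(Y);\,Y\le n_0\bigr]\le\Gamma\,\E\sqrt{Y/N}\le\Gamma/\sqrt n .
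\]
Given $i$ and $j_1$, the event $Y>n_0$ has probability at most $2^{1-n}$.
Indeed, as long as all earlier draws have rank above $n_0$, at most half of
the remaining nodes do. Applying~\eqref{eq:half} to $i$ and $j_1$ gives
\[
\E\bigl[r_i(Y);\,Y>n_0\bigr]\le2^{1-n}\cdot2\Gamma\le2\Gamma/\sqrt n .
\]
Given its size, the list $X$ is a uniformly random tuple of distinct nodes.
If it is nonempty, the conditional expected length of the tree is thus at most
$2\Gamma+\sum_{n<|X|}3\Gamma/\sqrt n\le8\Gamma\sqrt{|X|}$. Jensen's inequality
gives the first claim, and $q=1$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
We use the following fact twice. If $\rho_1\ge\rho_2\ge\cdots$ are at most $N$
positive numbers, then some index $u$ satisfies
$u\rho_u\ge\sum_j\rho_j/H_N$.

Let $n$ attain the maximum in~\eqref{eq:Gamma}, and apply the fact to the
numbers $r_i(n)$. We obtain a set $U$ of $u$ nodes and a radius $\rho$ such
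that
\begin{equation}\label{eq:light}
u\rho/\sqrt{nN}\ge\Gamma/H_N,
\end{equation}
and the open ball of radius $\rho$ about any node of $U$ contains at most $n$
nodes. Put $r=\rho/(2+\log N)$.

Start with $U'=U$ and repeat the following while $U'$ is nonempty. Pick
$i\in U'$, and let $U_j$ be the set of nodes of $U'$ within distance $jr$ of
$i$. Take the least $j\ge0$ with $|U_{j+1}|\le2|U_j|$. Declare $U_j$ a
\emph{cluster} with center $i$, and delete $U_{j+1}$ from $U'$. Since
$|U_j|\ge2^j$, we have $j\le\log N$ and $(j+1)r<\rho$. Hence each cluster has
at most $n$ nodes. The clusters are at mutual distance at least $r$, and
together they contain at least $u/2$ nodes.

Let $s=\min\{n,u/8\}$. Suppose first that every cluster has at most $s$ nodes.
Merge clusters greedily into groups with sizes in $[s,2s)$, discarding fewer
than $s$ nodes. The number of groups satisfies
$J\ge(u/2-s)/(2s)\ge3u/(16s)>1$. Thus $J\ge2$ and
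\[
Jr\sqrt{s/N}\ge\tfrac3{16}\,ru/\sqrt{nN}.
\]
Suppose instead that some cluster has more than $s$ nodes. Then $s=u/8<n$.
Take this cluster as one group, and the nodes at distance at least $\rho$ from
its center as another. The second group has at least $N-n\ge n>s$ nodes, and
the two groups are at distance at least $r$. Here
\[
Jr\sqrt{s/N}\ge2rs/\sqrt{nN}=\tfrac14\,ru/\sqrt{nN}.
\]
In both cases the groups are nonempty, so we may replace $s$ by $\max\{s,1\}$.
The first claim now follows from~\eqref{eq:light}.

For the second claim, apply the fact to the link lengths
$\rho_1\ge\rho_2\ge\cdots$ of a minimum spanning tree, and delete its $u$
longest links. This leaves $J=u+1$ components. By minimality of the tree,
every link between two components has length at least $r=\rho_u$. Finally,
$Jr\ge u\rho_u\ge M/H_N$.
\end{proof}

\subsection{Progress in one epoch}

Write $F(\bx)=f(\bx)-f(\bx^\star)$.

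\begin{Lemma}\label{lem:epoch}
If $\E F(\bx_0)\le\Delta$, then the output $\hat\bx$ of the epoch satisfies
$\E F(\hat\bx)\le\Delta/2$.
\end{Lemma}

The difficulty is that the error of a level $\ell$ refresh is reused for
$2^\ell$ steps, so the iterates become correlated with it. The anchors
$\tilde\bz^\ell$ control this correlation, and the anchors $\tilde\bx^\ell$
control the size of the error.

\begin{proof}
Let $A=a(1-\tau)/\tau\le1/\mu$, and define the convex function
\[
\Phi(\bx,\bz)=A\,F(\bx)+\tfrac12\|\bz-\bx^\star\|^2 .
\]
Put $\Phi_t=\E\,\Phi(\bx_t,\bz_t)$. Strong convexity gives
$\Phi_0\le2\Delta/\mu$.

\emph{Step 1: a pathwise inequality.} Fix $t$ and drop it from the anchors.
Let
\[
B_\ell=f(\tilde\bx^\ell)-f(\by_t)
-\langle\nabla f(\by_t),\tilde\bx^\ell-\by_t\rangle,\qquad
Z_\ell=\|\bz_{t+1}-\tilde\bz^\ell\|^2,\qquad
Z=\sum_{\ell=1}^h\omega_\ell Z_\ell .
\]
Note that $B_0=0$. We have $\bx_{t+1}-\by_t=\tau(\bz_{t+1}-\bar\bz_t)$ and
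$\|\bz_{t+1}-\bar\bz_t\|^2\le Z$. By smoothness, $f(\bx_{t+1})$ exceeds the
linearization of $f$ at $\by_t$ by at most $L\tau^2Z/2$. Evaluate this
linearization on the convex combination~\eqref{eq:update}, and use that its
value at $\bx^\star$ is at most $f(\bx^\star)$. This gives
\begin{equation}\label{eq:smooth}
F(\bx_{t+1})\le(1-\tau)\sum_{\ell=1}^h\omega_\ell
\bigl(F(\tilde\bx^\ell)-B_\ell\bigr)
+\tau\langle\nabla f(\by_t),\bz_{t+1}-\bx^\star\rangle+\frac{L\tau^2}2Z .
\end{equation}
Since $a\bg_t=\sum_\ell\omega_\ell(\tilde\bz^\ell-\bz_{t+1})$, we also have
\begin{equation}\label{eq:three}
a\langle\bg_t,\bz_{t+1}-\bx^\star\rangle
=\frac12\sum_{\ell=1}^h\omega_\ell\|\tilde\bz^\ell-\bx^\star\|^2
-\frac12\|\bz_{t+1}-\bx^\star\|^2-\frac Z2 .
\end{equation}
Define the errors
\[
\be^\ell=\bg_t^\ell-\nabla f(\tilde\bx^\ell)+\nabla f(\tilde\bx^{\ell+1})
\quad(\ell<h),\qquad
\be^h=\bg_t^h-\nabla f(\tilde\bx^h).
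\]
By telescoping, $\bg_t=\nabla f(\by_t)+\sum_{\ell=0}^h\be^\ell$.
Multiply~\eqref{eq:smooth} by $a/\tau=A+a$, insert~\eqref{eq:three}, and use
$aL\tau=1/100$:
\begin{equation}\label{eq:path}
\Phi(\bx_{t+1},\bz_{t+1})+aF(\bx_{t+1})
\le\sum_{\ell=1}^h\omega_\ell
\bigl(\Phi(\tilde\bx^\ell,\tilde\bz^\ell)-AB_\ell\bigr)
-\frac Z4-a\sum_{\ell=0}^h\langle\be^\ell,\bz_{t+1}-\bx^\star\rangle .
\end{equation}

\emph{Step 2: the reused errors.} Let $\ell'=\min\{\ell+1,h\}$. The points
$\tilde\bx^\ell$, $\tilde\bx^{\ell'}$ and $\tilde\bz^{\ell'}$ were determined
before the latest refresh of level $\ell$ and have not changed since. Given
the history before that refresh, $\be^\ell$ has mean zero. Hence
$\E\langle\be^\ell,\tilde\bz^{\ell'}-\bx^\star\rangle=0$. Young's inequality
and $1/\omega_{\ell'}\le2^{\ell+1}$ give
\[
-a\langle\be^\ell,\bz_{t+1}-\tilde\bz^{\ell'}\rangle
\le\tfrac18\,\omega_{\ell'}Z_{\ell'}+4a^22^\ell\|\be^\ell\|^2 .
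\]
Each value of $\ell'$ occurs at most twice. The last two terms
of~\eqref{eq:path} therefore have total expectation at most
$4a^2\sum_{\ell=0}^h2^\ell\,\E\|\be^\ell\|^2$.

\emph{Step 3: the size of the errors.} Assume for now that
\begin{equation}\label{eq:hyp}
\Phi_s\le3\Delta/\mu\qquad\text{for all }s\le t .
\end{equation}
Every point queried up to step $t$ is a convex combination of
$\bz_0,\dots,\bz_t$ with deterministic coefficients. Its mean square distance
from $\bx^\star$ is thus at most $6\Delta/\mu$, and the oracle noise there has
second moment at most $\varsigma^2$.

A convex function with $L$-Lipschitz gradient
satisfies~\cite[Theorem~2.1.5]{Nesterov}
\[
\|\nabla f_i(\bx)-\nabla f_i(\by)\|^2
\le2L\bigl(f_i(\bx)-f_i(\by)-\langle\nabla f_i(\by),\bx-\by\rangle\bigr).
\]
Comparing both anchors with $\by_t$, we get on every sample path, for
$\ell<h$,
\[
\frac1N\sum_{i\in V}
\|\nabla f_i(\tilde\bx^\ell)-\nabla f_i(\tilde\bx^{\ell+1})\|^2
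\le4L(B_\ell+B_{\ell+1}).
\]
The conditional variance caused by sampling $X$ is at most
$1/(q_\ell N)=4^{-\ell}$ times the left side. The oracle noises are
uncorrelated with each other and with the sampling error. Hence
\[
\E\|\be^\ell\|^2\le4^{1-\ell}L\,\E[B_\ell+B_{\ell+1}]
+\frac{2\varsigma^2}{q_\ell Nb_\ell},
\]
where the first term is absent for $\ell=h$. By the choice of the weights and
by~\eqref{eq:batch},
\[
4a^2\sum_{\ell=0}^h2^\ell\,\E\|\be^\ell\|^2
\le48a^2L\sum_{\ell=1}^h\omega_\ell\,\E B_\ell+\frac\Delta{\mu T}.
\]
As $48a^2L=0.48\,a/\tau\le A$, the terms $B_\ell$ are absorbed
in~\eqref{eq:path}. Let $\tilde\Phi_t^\ell$ be the average of $\Phi_s$ over
the block~\eqref{eq:block}. Convexity of $\Phi$ yields
\begin{equation}\label{eq:rec}
\Phi_{t+1}+a\,\E F(\bx_{t+1})
\le\sum_{\ell=1}^h\omega_\ell\tilde\Phi_t^\ell+\frac\Delta{\mu T}.
\end{equation}

\emph{Step 4: summation.} Inequality~\eqref{eq:rec} gives
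$\Phi_{t+1}\le\max_{s\le t}\Phi_s+\Delta/(\mu T)$. By induction,
$\Phi_t\le(2+t/T)\Delta/\mu$, so \eqref{eq:hyp} and~\eqref{eq:rec} hold for
all $t<T$. Since $2^\ell$ divides $T$,
\[
\sum_{t=0}^{T-1}\tilde\Phi_t^\ell\le2^\ell\Phi_0+\sum_{t=1}^T\Phi_t .
\]
Summing~\eqref{eq:rec} over $t$, we obtain
\[
a\sum_{t=1}^T\E F(\bx_t)\le(h+1)\Phi_0+\frac\Delta\mu\le\frac{5h\Delta}\mu .
\]
The lemma follows from $aT\ge10h/\mu$ and the convexity of $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Initially $F(0)\le LR^2/2$. By Lemma~\ref{lem:epoch}, after $\Lambda$ epochs
$\E F(\hat\bx)\le2^{-\Lambda}LR^2/2\le\mu\epsilon/2$. Strong convexity gives
the MSE bound.

In one epoch, level $\ell$ is refreshed $T/2^\ell$ times. For $\ell<h$, a
refresh takes at most $24\Gamma2^\ell$ transmissions in expectation, by
Lemma~\ref{lem:tree}. These levels cost at most
$24hT\Gamma=O(h^2\Gamma\sqrt\kappa)$ together. The number of refreshes of
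level $h$ is
\[
T/2^h\le102h\bigl(1+\sqrt{\kappa/N}\bigr),
\]
and each costs at most $3M$. Since $M\le8\Gamma\sqrt N$, their total is
$O(hM+h\Gamma\sqrt\kappa)$. The final broadcast adds $M$. This
proves~\eqref{eq:upper}.

The expected number of oracle calls in one epoch is at most
\[
\sum_{\ell=0}^h\frac T{2^\ell}\,2q_\ell Nb_\ell
\le2T\bigl(2^h+N2^{-h}\bigr)+\frac{16(h+1)^2(aT)^2\mu\varsigma^2}\Delta .
\]
The first term is $O(h(N+\sqrt{N\kappa}))$. Since $aT\le11h/\mu$, the second
is $O(h^4(\sigma^2/(\mu\Delta)+\gamma^2/\mu^2))$. The last epoch has
$\Delta\ge\mu\epsilon/2$, so the values $1/\Delta$ sum to at most
$4/(\mu\epsilon)$. This proves~\eqref{eq:calls}. Every round contains an
oracle call or a transmission, which bounds the duration.
\end{proof}

\subsection{Hard instances}

\begin{Lemma}\label{lem:hard}
Fix a $(J,r,s)$-family, $\kappa\ge4$, $Q>0$ and an integer $K\ge1$. Let
\[
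\eta=\min\bigl\{6\sqrt{N/(s\kappa)},\ \ln(9N)\bigr\}.
\]
For all sufficiently large $m$, the following holds. Suppose that an algorithm
with exact gradients uses in expectation at most $Q$ transmissions and $K$
rounds, for all costs satisfying Assumption~\ref{ass:f}. Then for each node
there are such costs on which its output $\hat\bx$ satisfies
\[
\E\|\hat\bx-\bx^\star\|^2\ge
\frac{R^2}{(144N)^2}\exp\Bigl(-\frac{768\,\eta\,Q}{Jr}\Bigr).
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: a quadratic chain.} Put $\lambda=sL/(16N)$, and define
$\beta\in(0,1)$ by
\[
\beta+\beta^{-1}-2=2\mu/\lambda=32N/(s\kappa).
\]
The left side is at least $\ln^2\beta$, and $\beta^{-1}\le2+8N\le9N$. Hence
$\beta\ge e^{-\eta}$. Let
\[
l_0=\lfloor384Q/(Jr)\rfloor+1,\qquad \zeta=R\beta^{l_0}/\sqrt8 .
\]
Choose an integer $P>l_0$ with $\beta^{2(P-l_0)}\le1/2$, and $\rho>0$ with
$\rho^2\beta^2/(1-\beta^2)=R^2/4$.

Take $P$ disjoint blocks of $m'=\lfloor m/P\rfloor$ coordinates. Let $\bu_l$
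be supported on block $l$, with independent uniform entries $\pm1/\sqrt{m'}$.
The vectors $\bu_1,\dots,\bu_P$ are independent and orthonormal. Set
\[
\psi_0(\bx)=\tfrac12\bigl(\langle\bu_1,\bx\rangle-\rho\bigr)^2,\qquad
\bw_l=\bu_l-\bu_{l+1}\quad(1\le l<P),\qquad
\bw_P=\sqrt{1-\beta}\,\bu_P .
\]
Then $\|\bw_l\|\le2$ and
$\bu_1\bu_1^\top+\sum_l\bw_l\bw_l^\top\preceq4\bI$. By the equation for
$\beta$, the gradient of
\begin{equation}\label{eq:quad}
\mu\|\bx\|^2+\lambda\psi_0(\bx)
+\frac\lambda2\sum_{l=1}^P\langle\bw_l,\bx\rangle^2
\end{equation}
vanishes at $\bx^\circ=\rho\sum_{l=1}^P\beta^l\bu_l$. Let $\Pi$ be the
projection onto the span of $\bu_{l_0+1},\dots,\bu_P$. Then
$\|\bx^\circ\|\le R/2$ and $\|\Pi\bx^\circ\|\ge\zeta$.

\emph{Step 2: the local costs.} Choose $\delta>0$ so small that
\begin{equation}\label{eq:delta}
P\delta\le1/\kappa,\qquad
\bigl(\sqrt P+12\lambda P/\mu\bigr)\delta R\le\zeta/2 .
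\end{equation}
Let $\phi(\bx)=\sqrt{R^2+\|\bx\|^2}$. Let $\chi$ be twice continuously
differentiable, zero on $(-\infty,0]$, with $0\le\chi''\le1$ everywhere and
$\chi''=1$ on $[\delta R,\infty)$. For $1\le l\le P$ define the \emph{term}
\[
\psi_l(\bx)=\chi\bigl(\langle\bw_l,\bx\rangle-\delta\phi(\bx)\bigr)
+\chi\bigl(-\langle\bw_l,\bx\rangle-\delta\phi(\bx)\bigr).
\]
It is flat in the sense that
\begin{equation}\label{eq:flat}
\nabla\psi_l(\bx)=0\quad\text{whenever}\quad
|\langle\bw_l,\bx\rangle|\le\delta\|\bx\| .
\end{equation}
At most one of the two arguments of $\chi$ is positive. If $\xi$ is that
argument, then $\nabla\psi_l=\chi'(\xi)\nabla\xi$ and
\[
\nabla^2\psi_l=\chi''(\xi)\nabla\xi\nabla\xi^\top
-\delta\chi'(\xi)\nabla^2\phi .
\]
We have $\|\nabla\phi\|\le1$, $0\preceq\nabla^2\phi\preceq\bI/\phi$, and
$\max\{0,\xi-\delta R\}\le\chi'(\xi)\le\xi\le2\phi$. It follows that
everywhere
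\begin{equation}\label{eq:psi}
-2\delta\bI\preceq\nabla^2\psi_l\preceq\bw_l\bw_l^\top+5\delta\bI,\qquad
\|\nabla\psi_l(\bx)-\langle\bw_l,\bx\rangle\bw_l\|\le6\delta\phi(\bx).
\end{equation}

Draw labels $j_0,\dots,j_P$ independently and uniformly from
$\{1,\dots,J\}$. The nodes of group $S_{j_l}$ \emph{hold} term $l$. Define
\begin{equation}\label{eq:costs}
f_i(\bx)=\mu\|\bx\|^2
+\sum_{l:\ i\in S_{j_l}}\frac{N\lambda}{|S_{j_l}|}\,\psi_l(\bx).
\end{equation}
Each coefficient in the sum is at most $L/16$. By \eqref{eq:delta}
and~\eqref{eq:psi},
\[
\mu\bI\preceq\nabla^2f_i\preceq(3\mu+L/4)\bI\preceq L\bI .
\]
The average cost is $f=\mu\|\bx\|^2+\lambda\sum_{l=0}^P\psi_l$. Comparing its
gradient at $\bx^\circ$ with that of~\eqref{eq:quad}, we find
\begin{equation}\label{eq:close}
\|\bx^\star-\bx^\circ\|\le\|\nabla f(\bx^\circ)\|/\mu
\le12\lambda P\delta R/\mu .
\end{equation}
In particular $\|\bx^\star\|\le R$, so Assumption~\ref{ass:f} holds for every
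outcome.

\emph{Step 3: terms must be found in order.} We define an \emph{ideal run} of
the algorithm for $16K$ rounds, in which each node has a \emph{depth},
initially $0$. A query by a node of depth $l$ is answered with the terms
$\psi_{l+1},\dots,\psi_P$ deleted from~\eqref{eq:costs}. If the node holds
term $l$, its depth then becomes $\min\{l+1,P\}$. When a packet is delivered,
the depth of the receiver rises to the depth that the sender had when sending,
if that is larger.

Let $\mathcal A$ be the event that, in the ideal run, every query or output
$\bx$ of a node of depth $l$ satisfies
\begin{equation}\label{eq:good}
|\langle\bu_{l'},\bx\rangle|\le\delta\|\bx\|/4\qquad\text{for all }l'>l .
\end{equation}
On $\mathcal A$ the deleted terms have zero gradient by~\eqref{eq:flat}. By
induction on the rounds, the real and ideal runs then coincide for $16K$
rounds.

In bounding the probability of $\mathcal A$, we must allow for information
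conveyed by timing and silence. Condition on the graphs, the labels and the
random bits of the algorithm. A \emph{pattern} specifies, for each round,
which nodes query and which packets are sent. There are at most $2^{16KN^2}$
patterns. For a fixed pattern, replay the ideal run with these decisions
forced. Query points, packet contents and potential outputs are still computed
from the local histories, with arbitrary values where the algorithm leaves
them undefined. In this replay the depths are deterministic. By induction, the
history of a node of depth $l$ is a function of $\bu_1,\dots,\bu_l$ alone.
Hoeffding's inequality shows that each instance of~\eqref{eq:good} fails with
probability at most $2\exp(-\delta^2m'/32)$. The ideal run equals the replay
of its own pattern. A union bound over patterns, rounds, nodes and indices
$l'$ therefore gives $\mathbb P(\mathcal A^c)\le1/16$ for large $m$.

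\emph{Step 4: finding a term is expensive.} Fix $1\le l\le l_0$. Consider the
modified ideal run in which nobody holds the terms $l,\dots,P$. It is
independent of $j_l$. It agrees with the ideal run until the first query by a
node of depth $l$ in $S_{j_l}$, which is the moment when depth $l+1$ first
appears. List the groups in the order in which they first contain a node of
depth $l$ in the modified run, breaking ties by index. Call $l$ \emph{hard} if
$S_{j_l}$ is not among the first $\lfloor J/2\rfloor$ entries. This has
probability at least $1/2$.

Suppose that $l$ is hard and that depth $l+1$ appears in the ideal run. Before
it appears, at least $\lfloor J/2\rfloor$ groups other than $S_{j_{l-1}}$
contain a node of depth $l$. Depth $l$ originates only in $S_{j_{l-1}}$. So
each of these groups is joined to $S_{j_{l-1}}$ by a path of links that have
delivered packets from senders of depth $l$. View each link as a segment of
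its length. The open $r/2$-neighborhoods of the groups are disjoint, and each
such path spends length at least $r/2$ in the neighborhood of its destination.
The deliveries from senders of depth $l$ thus have total length at least
$\lfloor J/2\rfloor r/2\ge Jr/6$.

Different values of $l$ refer to different deliveries. The expected number of
indices in $\{1,\dots,l_0\}$ that are not hard is at most $l_0/2$. By Markov's
inequality, with probability at least $1/3$ there are at least $l_0/4$ hard
indices. In that case, depth $l_0+1$ can appear only if the deliveries have
total length at least $l_0Jr/24>16Q$.

\emph{Step 5: conclusion.} Let $W$ be the total length of all deliveries in
the real run. The decision to send in round $k$ is independent of
$\mathcal G(k)$. Hence each transmission contributes $p_e\cdot(1/p_e)=1$ to
$W$ in expectation, and $\E W\le Q$. By Markov's inequality, the event $W>16Q$
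and the event that the duration exceeds $16K$ each have probability at most
$1/16$. So, with probability at least $1/3-3/16>1/8$, the output $\hat\bx$ is
produced at depth at most $l_0$ and satisfies~\eqref{eq:good}.

On this event, if $\|\hat\bx\|>2R$, then $\|\hat\bx-\bx^\star\|\ge R\ge\zeta/2$.
Otherwise $\|\Pi\hat\bx\|\le\sqrt P\,\delta R$, and \eqref{eq:delta}
and~\eqref{eq:close} give
\[
\|\hat\bx-\bx^\star\|
\ge\|\Pi\bx^\circ\|-\|\Pi\hat\bx\|-\|\bx^\star-\bx^\circ\|\ge\zeta/2 .
\]
Averaged over the random costs, the MSE is thus at least
$\zeta^2/32=R^2\beta^{2l_0}/256$. The same bound holds for some fixed costs.
Finally, $\beta^{2l_0}\ge(9N)^{-2}\exp(-768\eta Q/(Jr))$ and
$256\cdot81=144^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Given a $(J,r,s)$-family, apply Lemma~\ref{lem:hard} with
\[
Q=\frac{Jr}{1000\,\eta}\,\ln\frac{R^2}{(144N)^2\epsilon}.
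\]
The resulting MSE bound exceeds $\epsilon$. Hence the algorithm needs more
than $Q$ transmissions in expectation for some costs. For the first family of
Lemma~\ref{lem:family}, the bound $\eta\le6\sqrt{N/(s\kappa)}$ gives
$Jr/\eta\ge c\,\Gamma\sqrt\kappa/\log^2N$. For the second, the bound
$\eta\le\ln(9N)$ gives $Jr/\eta\ge cM/\log^2N$. The larger of the two values
of $Q$ proves~\eqref{eq:lower}.
\end{proof}

\section{Examples}

\textbf{Equally reliable links}. Suppose that every link of a connected graph
is available with probability $p$, as in the simulation of~\cite{JBSK}. Then
$M=(N-1)/p$. Since $1/p\le r_i(n)\le n/p$, we have
$\sqrt N/p\le\Gamma\le N/p$. The table lists orders of magnitude. Its last
column is the optimal number of transmissions per halving of the error,
multiplied by $p$, up to powers of $\log N$.

\begin{center}
\begin{tabular}{l|c|c|c}
Network & $p\,\bar r(n)$ & $p\,\Gamma$ & Transmissions\\ \hline
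Path or ring & $n$ & $N$ & $N\sqrt\kappa$\\
Grid strip of width $w\le\sqrt N$ & $\sqrt n+n/w$ & $N/w$
  & $N+N\sqrt\kappa/w$\\
Square grid & $\sqrt n$ & $\sqrt N$ & $N+\sqrt{N\kappa}$\\
Cubic grid & $n^{1/3}$ & $\sqrt N$ & $N+\sqrt{N\kappa}$\\
Star or complete graph & $1$ & $\sqrt N$ & $N+\sqrt{N\kappa}$
\end{tabular}
\end{center}

On a ring, accelerated descent over a spanning tree is already nearly optimal.
Dimension two is the threshold beyond which more links save at most
logarithmic factors. On the square grid, all values of $n$ contribute equally
to~\eqref{eq:Gamma}, which is why the method uses every batch size.

\textbf{Running time on an unreliable star}. The multilevel method can also
save rounds. Consider a star whose links are available independently with
probability $p$, with exact gradients. Place the root at the center, and let
one time-stamped packet carry both query points. We now let the link failures
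choose the sample $X$.

At a level with $q_\ell\le1/2$, the center repeats its query to all leaves for
$t_\ell=\lceil2\sqrt{q_\ell}/p\rceil$ rounds. The leaves that received it
compute their answers and repeat them for $t_\ell$ rounds. The answers arrive
independently, each with probability
\[
\bigl(1-(1-p)^{t_\ell}\bigr)^2
\ge\bigl(1-e^{-2\sqrt{q_\ell}}\bigr)^2\ge q_\ell .
\]
The center discards answers at random, including its own, so that each node is
kept with probability exactly $q_\ell$. Only the top two levels can have
$q_\ell>1/2$. There the center waits for all leaves before discarding, which
takes $O(p^{-1}\log N)$ rounds in expectation. Lemma~\ref{lem:epoch} applies
unchanged. Summing over the refreshes, the expected duration is
\[
O\Bigl(\Bigl[\sqrt\kappa+\frac{1+\sqrt{\kappa/N}}p\Bigr]\Lambda\log^2N\Bigr).
\]
For $\kappa\ge N$ and $p\ge N^{-1/2}$ this is $O(\sqrt\kappa\,\Lambda\log^2N)$.
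Up to the factor $\log^2N$, it is the time taken by accelerated descent with
perfect links. By contrast, waiting for all gradients in each of $\sqrt\kappa$
iterations takes at least $\sqrt\kappa/p$ rounds.

\section{Conclusion}

For smooth strongly convex costs and any i.i.d.\ network that is connected on
average, the optimal number of transmissions per halving of the MSE is
$M+\Gamma\sqrt\kappa$, up to powers of $\log N$. Gradient noise changes the
number of samples but not this count. The upper and lower bounds still differ
by a factor of order $\log^4N$. Our method uses a coordinating node and known
link probabilities, and its duration bound has no parallel speedup in the
noise term. We leave open the best tradeoff between transmissions and
duration, and the optimal count for broadcast networks of large degree.

\begin{thebibliography}{99}

\bibitem{JBSK}
D.~Jakovetic, D.~Bajovic, A.~K. Sahu, and S.~Kar, ``Convergence rates for
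distributed stochastic optimization over random networks,'' arXiv preprint,
March 2018.

\bibitem{SJBK}
A.~K. Sahu, D.~Jakovetic, D.~Bajovic, and S.~Kar, ``Communication-efficient
distributed strongly convex stochastic optimization: Non-asymptotic rates,''
arXiv:1809.02920, 2018.

\bibitem{Scaman}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal
algorithms for smooth and strongly convex distributed optimization in
networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{Kovalev}
D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov, ``Lower bounds and
optimal algorithms for smooth and strongly convex decentralized optimization
over time-varying networks,'' arXiv:2106.04469, 2021.

\bibitem{Kluger}
N.~Kluger, A.~Attia, and T.~Koren, ``Near-optimal decentralized stochastic
convex optimization over networks,'' arXiv:2606.04757, 2026.

\bibitem{SunYuan}
M.~Sun and K.~Yuan, ``Accelerated decentralized stochastic gradient descent
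for strongly convex optimization,'' arXiv:2606.07496, 2026.

\bibitem{Tyurin}
A.~Tyurin, ``Optimality in decentralized optimization under bandwidth
constraints,'' arXiv:2603.20735, 2026.

\bibitem{Benezit}
F.~B\'en\'ezit, A.~G. Dimakis, P.~Thiran, and M.~Vetterli, ``Order-optimal
consensus through randomized path averaging,'' \emph{IEEE Transactions on
Information Theory}, vol.~56, 2010.

\bibitem{Even}
M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx,
L.~Massouli\'e, and A.~Taylor, ``A continuized view on Nesterov acceleration
for stochastic gradient descent and randomized gossip,'' arXiv:2106.07644,
2021.

\bibitem{DADAO}
A.~Nabli and E.~Oyallon, ``DADAO: Decoupled accelerated decentralized
asynchronous optimization,'' in \emph{Proc. ICML}, 2023.

\bibitem{Walkman}
X.~Mao, K.~Yuan, Y.~Hu, Y.~Gu, A.~H. Sayed, and W.~Yin, ``Walkman: A
communication-efficient random-walk algorithm for decentralized
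optimization,'' \emph{IEEE Transactions on Signal Processing}, vol.~68, 2020.

\bibitem{Hendrikx}
H.~Hendrikx, ``A principled framework for the design and analysis of token
algorithms,'' in \emph{Proc. AISTATS}, 2023.

\bibitem{Katyusha}
Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient
methods,'' \emph{Journal of Machine Learning Research}, vol.~18, 2018.

\bibitem{WS}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite
objectives,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{SNVRG}
D.~Zhou, P.~Xu, and Q.~Gu, ``Stochastic nested variance reduction for
nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{Lan}
G.~Lan, ``Gradient sliding for composite optimization,'' \emph{Mathematical
Programming}, vol.~159, 2016.

\bibitem{ImaseWaxman}
M.~Imase and B.~M. Waxman, ``Dynamic Steiner tree problem,'' \emph{SIAM
Journal on Discrete Mathematics}, vol.~4, 1991.

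\bibitem{Awerbuch}
B.~Awerbuch, ``Complexity of network synchronization,'' \emph{Journal of the
ACM}, vol.~32, 1985.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic
Course}. Kluwer, 2004.

\bibitem{ArjevaniShamir}
Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex
learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.

\end{thebibliography}

\end{document}
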